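# Covering the Disagreement Graph of Linear Predictors: A Sharp Threshold at √(π/2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning with a disagreement graph requires a finite hypothesis set. Cortes et al. (2019) proposed an $\epsilon$-cover in the average-disagreement metric and left open how to construct one efficiently. We answer this question for linear and kernel predictors of bounded Euclidean norm on bounded inputs, under regular margin losses such as the logistic and hinge losses. Let $N(\epsilon)$ be the size of a smallest $\epsilon$-cover. For every fixed $\kappa>\sqrt{\pi/2}$, a $\kappa\epsilon$-cover can be computed in time polynomial in the input size and $N(\epsilon)$. For every $\kappa<\sqrt{\pi/2}$, this is impossible unless P = NP, even if the running time may depend arbitrarily on $N(\epsilon)$. At a larger constant multiple of $\epsilon$, we obtain a cover with at most $N(\epsilon)$ elements and disagreement coefficient $O(\log 2N(\epsilon))$. The main tool is an extension of the little Grothendieck inequality from norms to covering numbers.

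## 1. Introduction

Unlabeled data is usually much cheaper than labeled data, and active learning seeks to exploit this difference. For the zero-one loss, the leading term of the optimal label complexity is now known (Hanneke, 2025). For general losses, a standard method is the IWAL algorithm of Beygelzimer et al. (2009), which requests a label with probability equal to the largest disagreement among the surviving hypotheses.

Cortes et al. (2019) strengthened IWAL using the *disagreement graph*. Its vertices are hypotheses, and its edge lengths are average disagreements, which can be estimated without labels. For an infinite class, they suggested taking the vertices to be a smallest $\epsilon$-cover in this metric, and they proved guarantees in terms of its size $N(\epsilon)$. Their Section 6 leaves the efficient construction of such a cover open. It turns instead to a resampling algorithm, IZOOM, which competes only with the hypotheses it has sampled.

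A cover can be exponentially large, so the natural goal is a running time polynomial in the input size and $N(\epsilon)$. The general constructions for convex bodies in $\mathbb R^d$, due to Alon et al. (2013) and Dadush (2013), keep the radius $\epsilon$ but take time $2^{O(d)}N(\epsilon)$. This overhead cancels the benefit of a small cover in high dimension. Alon et al. (2014) treat a different problem, covering the convex hull of listed points in the supremum norm. Classical covering bounds for kernel classes (Guo et al., 1999; Williamson et al., 2000) use stronger metrics, in which covers can be exponentially larger.

We determine how much radius must be given up to remove the overhead. For norm-bounded linear predictors and the regular losses of Section 2, we prove three results.

- A cover of radius $O(\epsilon)$ with at most $N(\epsilon)$ elements can be listed in polynomial time per element. Its disagreement coefficient is $O(\log 2N(\epsilon))$ in every dimension.
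- For every fixed $\kappa>\sqrt{\pi/2}\approx1.2533$, a $\kappa\epsilon$-cover can be computed in time polynomial in the input size and $N(\epsilon)$.
- Unless P = NP, no $\kappa<\sqrt{\pi/2}$ is achievable, for any regular loss.

Our proofs build on several earlier ideas. The constant comes from the little Grothendieck inequality (Grothendieck, 1953), which concerns the radius of a single ball. Nesterov (1998) made that inequality algorithmic. Briët et al. (2015) proved the matching hardness result, from which our lower bound follows by a direct sum. Changes of density go back to Lewis (1978), with algorithms by Cohen and Peng (2015). Ball (1991) combined them with the Brascamp–Lieb inequality to bound volumes, and we adapt his argument. Comparisons up to constants between volumes and widths of operators were studied by Pajor and Tomczak-Jaegermann (1989).

The new step is a change of density that ignores all directions below the target resolution. Its optimality condition yields two Gaussian measures. One bounds the number of relevant directions, with the sharp constant, and the other bounds their volume.

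Section 2 fixes notation and Section 3 recalls the guarantee for IWAL. Section 4 states the geometric inequality. Sections 5 and 6 give the algorithms, and Section 7 gives the lower bound. All proofs are in Appendix A.

## 2. Preliminaries

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Inputs lie in $B$, labels lie in $\{-1,+1\}$, and the hypothesis class is
$$\mathcal H_\infty=\{h_w:w\in B\},\qquad h_w(x)=\langle w,x\rangle .$$
We identify $h_w$ with $w$. The loss is $\ell(z,y)=f(yz)$ for a non-increasing $f:[-1,1]\to[0,1]$. We write $R(h)$ for the expected loss and $R^*$ for its infimum over $\mathcal H_\infty$. Logarithms are natural.

The pointwise and average disagreements are
$$\mathcal L(z,z')=\max_{y=\pm1}|f(yz)-f(yz')|,\qquad \mathcal L(h,h')=\mathbb E_x\big[\mathcal L(h(x),h'(x))\big].$$
A set $\mathcal G\subseteq\mathcal H_\infty$ is an *$\epsilon$-cover* if every $h\in\mathcal H_\infty$ has some $g\in\mathcal G$ with $\mathcal L(h,g)\le\epsilon$. The least size of an $\epsilon$-cover is $N(\epsilon)$.

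**Definition 1.** The loss is *regular* if there are constants $b\in(0,1]$ and $\beta\ge1$ and a function $s:[-1,1]\to[b,1]$ such that, for all $u,z,z'\in[-1,1]$,
$$b|z-z'|\le\mathcal L(z,z')\le|z-z'|, \tag{1}$$
$$\big|\mathcal L(z,z')-s(u)|z-z'|\big|\le\beta\,(|z-u|+|z'-u|)\,|z-z'|. \tag{2}$$

If $f'$ is $\beta$-Lipschitz, the mean value theorem gives (2) with $s(u)=\max(|f'(u)|,|f'(-u)|)$. Convexity is not required.

A norm bound $\Lambda\ge1$ on the predictors can be absorbed into $f$. The logistic and hinge losses then become
$$f(z)=\frac{\log(1+e^{-\Lambda z})}{1+\Lambda}\qquad\text{and}\qquad f(z)=\frac{(1-\Lambda z)_+}{1+\Lambda}.$$
Both satisfy (1) with $b=1/4$, because $f(-z)-f(z)$ has slope at least $1/2$. The logistic loss is smooth, so it satisfies (2). For the hinge loss, $\mathcal L(z,z')=\frac{\Lambda}{1+\Lambda}|z-z'|$ whenever $|z-z'|\le2/\Lambda$, so (2) holds with constant $s$ and $\beta=\Lambda$.

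**The covering problem.** The loss is fixed. The input is a rational $\epsilon>0$ and rational points $x_1,\dots,x_n\in B$, and $\mathbb E_x$ is the average over these points. Corollary 2 extends the results to unknown distributions and kernels. We write $\mathrm{poly}$ for a polynomial in the input length. We assume that $f$ and $s$ can be evaluated to any precision in polynomial time. The algorithms are described in exact arithmetic, and rounding is discussed at the end of Appendix A.

## 3. Background on IWAL with a Cover

Let $\mathcal G$ be a finite hypothesis set with best element $g^*$. Its *disagreement coefficient* $\theta(\mathcal G)$ is the least $\theta$ such that, for all $r>0$,
$$\mathbb E_x\Big[\max_{g\in\mathcal G:\ \mathcal L(g,g^*)\le r}\mathcal L(g(x),g^*(x))\Big]\le\theta r .$$
The *slope asymmetry* $K_\ell$ is the supremum over $z\ne z'$ of $\mathcal L(z,z')/\min_y|f(yz)-f(yz')|$. It is finite for the logistic loss. Let $p_t$ be the probability that IWAL requests the $t$-th label, and let $\mathcal F_{t-1}$ be the history before round $t$.

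**Theorem 1** (Beygelzimer et al., 2009, as stated by Cortes et al., 2019). *Let $\Delta_t=\sqrt{(2/t)\log(2t(t+1)|\mathcal G|^2/\delta)}$. With probability at least $1-\delta$, IWAL on $\mathcal G$ returns $\widehat h_T$ with $R(\widehat h_T)\le R(g^*)+2\Delta_T$, and for all $t\ge2$,*
$$\mathbb E[p_t\mid\mathcal F_{t-1}]\le4\theta(\mathcal G)K_\ell\big(R(g^*)+2\Delta_{t-1}\big).$$

If $\mathcal G$ is an $\epsilon$-cover, then $R(g^*)\le R^*+\epsilon$. We therefore want a cover with small radius, small size and small disagreement coefficient.

Covering in a stronger metric does not achieve this. Let $x$ equal each basis vector with probability $\mu/d$, and $0$ otherwise. For $\epsilon=\mu/\sqrt d$, the single hypothesis $h_0$ is an $\epsilon$-cover. The $L_2$ distance between hypotheses is $\sqrt{\mu/d}\,\|w-w'\|$, so an $L_2$ cover needs $2^d$ elements even at the much larger radius $\epsilon/(2\sqrt\mu)$. In the same example, the disagreement coefficient of the whole class around $h_0$ is at least $bd$.

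## 4. Covering Numbers and Changes of Density

We first study the linear version of the problem. For vectors $A=(a_1,\dots,a_n)$, let
$$\|w\|_A=\sum_i|\langle a_i,w\rangle| .$$
Let $N_A(r)$ be the least number of $\ell_1$ balls of radius $r$, with arbitrary centers in $\mathbb R^n$, that cover $\{(\langle a_i,w\rangle)_i:w\in B\}$. Zero vectors affect neither quantity and are discarded. If no vectors remain, we take $\Sigma_q=0$ below.

For a positive semidefinite $\Sigma$, write $\|w\|_\Sigma^2=w^\top\Sigma w$. For any positive probability vector $q$, the Cauchy–Schwarz inequality gives
$$\|w\|_A\le\|w\|_{\Sigma_q},\qquad\text{where }\ \Sigma_q=\sum_i\frac{a_ia_i^\top}{q_i}. \tag{3}$$
If $\Sigma$ has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$, define
$$V(\Sigma,\tau)=\sum_{j:\ \sigma_j>\tau}\log\frac{\sigma_j}{\tau},\qquad V_A(\tau)=\inf_qV(\Sigma_q,\tau).$$
The quantity $V(\Sigma,\tau)$ measures the cost of covering $B$ at resolution $\tau$ in the norm $\|\cdot\|_\Sigma$. The next theorem shows that little is lost in (3) when $q$ is chosen well.

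**Theorem 2** (Grothendieck inequality for covering numbers). *For all $A$, all $\tau>0$ and all $\gamma\in(0,1)$,*
$$V_A(\tau)\le\log\big(2N_A(\tau/4)\big), \tag{4}$$
$$V_A(\tau)\le\frac{14}{\gamma^2}\,\log\Big(2N_A\big((1-\gamma)\sqrt{2/\pi}\,\tau\big)\Big). \tag{5}$$

In this notation, the little Grothendieck inequality says that $V_A(\tau)=0$ whenever $N_A(\sqrt{2/\pi}\,\tau)=1$. Inequality (5) retains this constant, up to the factor $1-\gamma$, for any number of balls. Neither bound involves $n$ or $d$.

A good density can also be found efficiently.

**Lemma 1.** *There is a polynomial-time procedure $\mathrm{WEIGHTS}(A,\tau)$ that returns $q$ with $V(\Sigma_q,\tau)\le V_A(\tau)+\log2$.*

## 5. Building a Cover Using a Change of Density

It remains to cover an ellipsoid. This is a classical task (see Dumer et al., 2004), and a rectangular grid suffices for our purposes.

For $\rho>0$ and $\gamma\in(0,1]$, let $E$ be the span of the $m$ eigenvectors of $\Sigma$ with $\sigma_j>\rho$, and let $F=E^\perp$. Define $\mathrm{GRID}(\Sigma,\rho,\gamma)$ as the set of points of $B\cap E$ whose $j$-th eigen-coordinate is an integer multiple of $\gamma\rho/(\sigma_j\sqrt m)$ for each $j\le m$. If $m=0$, this set is $\{0\}$.

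**Lemma 2.** *The set $\mathcal G=\mathrm{GRID}(\Sigma,\rho,\gamma)$ can be listed in polynomial time per element, and it has the following properties.*

*(a) Every $w\in B$ can be written as $w=u+u'+v$, with $u\in\mathcal G$, $u'\in E$, $v\in F$, $\|u\|^2+\|v\|^2\le1$ and $\|u'\|_\Sigma\le\gamma\rho$. Moreover, $\|w-u\|_\Sigma\le\sqrt{1+\gamma^2}\,\rho$.*

*(b) $|\mathcal G|\le\prod_{j\le m}\dfrac{7\sigma_j}{\gamma\rho}$.*

*(c) If $\rho=(1+\gamma)\tau$, then $\log|\mathcal G|\le c_\gamma V(\Sigma,\tau)$, where $c_\gamma=1+\frac2\gamma\log\frac7\gamma$.*

> **Algorithm 1** COVER$(x_1,\dots,x_n,\epsilon)$
> 1. $A\leftarrow(x_i/n)_i$ and $\tau\leftarrow4\epsilon/b$.
> 2. $q\leftarrow\mathrm{WEIGHTS}(A,\tau)$.
> 3. Return $\mathrm{GRID}(\Sigma_q,28\tau,1)$.

**Theorem 3** (COVER). *Suppose the loss satisfies (1). Then COVER returns a $(160\epsilon/b)$-cover $\mathcal G$ with $|\mathcal G|\le N(\epsilon)$, in time $|\mathcal G|\cdot\mathrm{poly}$. Under every data distribution, this set satisfies*
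$$\theta(\mathcal G)\le\frac{\log(4N(\epsilon))}{3b}.$$

For the logistic and hinge losses, these constants do not depend on the norm bound $\Lambda$. The algorithm does not need to know $N(\epsilon)$.

## 6. Sharper Covers Using a Slicing Technique

Algorithm 1 replaces $\mathcal L$ by a norm, which already costs a factor $1/b$. To avoid this loss, we cut $B$ into parallel slices on which $\mathcal L$ is almost a weighted $\ell_1$ norm. We then apply (5) with a separate density on each slice. The matrix $Q$ below ensures that predictions vary little within a slice.

> **Algorithm 2** SLICE$(x_1,\dots,x_n,\epsilon,\gamma)$
> 1. Compute $A$, $\tau$ and $q$ as in Algorithm 1.
> 2. $\zeta\leftarrow\big(\gamma b/(2\beta+8)\big)^2$ and $\tau'\leftarrow\sqrt{\pi/2}\,\frac{1+\gamma}{1-\gamma}\,\epsilon$.
> 3. $Q\leftarrow\sum_iq_ix_ix_i^\top$ and $\Sigma'\leftarrow\Sigma_q+(\tau/\zeta)^2Q$.
> 4. $\mathcal G_0\leftarrow\mathrm{GRID}(\Sigma',(1+\zeta)\tau,\zeta)$. Let $P_F$ be the orthogonal projection onto the associated subspace $F$.
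> 5. For each $u\in\mathcal G_0$, working inside $F$:
>    - $r_u\leftarrow\sqrt{1-\|u\|^2}$ and $A_u\leftarrow\big(r_u\,s(\langle u,x_i\rangle)\,P_Fx_i/n\big)_i$.
>    - Let $\Sigma^u$ be the matrix in (3) for $A_u$ and the density $\mathrm{WEIGHTS}(A_u,\tau')$.
>    - $\mathcal G^u\leftarrow u+r_u\,\mathrm{GRID}(\Sigma^u,(1+\gamma)\tau',\gamma)$.
> 6. Return $\bigcup_u\mathcal G^u$.

**Theorem 4** (SLICE). *Fix a regular loss and $\kappa>\sqrt{\pi/2}$. There are constants $\gamma$ and $C$, depending only on $\kappa$, $b$ and $\beta$, such that SLICE returns a $\kappa\epsilon$-cover of size at most $(2N(\epsilon))^C$, in time $(2N(\epsilon))^C\cdot\mathrm{poly}$.*

Pruning the output restores the size bound of Theorem 3.

**Corollary 1.** *For a fixed regular loss, a $3.26\,\epsilon$-cover with at most $N(\epsilon)$ elements can be computed in time $(2N(\epsilon))^{O(1)}\cdot\mathrm{poly}$.*

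Both algorithms extend to unknown distributions, using unlabeled data only.

**Corollary 2.** *Fix a regular loss and $\kappa>\sqrt{\pi/2}$. Let the inputs follow any distribution on the unit ball of a separable Hilbert space, and define covers and $N(\epsilon)$ with respect to that distribution. Let $\epsilon,\delta\in(0,1)$. Given the Gram matrix of $O(\epsilon^{-2}\log(2/\delta))$ unlabeled points, the following hold with probability at least $1-\delta$, within the time bounds above.*

*(i) SLICE yields a $\kappa\epsilon$-cover of size $(2N(\epsilon))^{O(1)}$.*

*(ii) COVER yields a $(200\epsilon/b)$-cover $\mathcal G$ of size at most $N(\epsilon)$. Except with a further probability $\delta$, IWAL on $\mathcal G$, run on fresh data, satisfies*
$$R(\widehat h_T)\le R^*+\frac{200\epsilon}{b}+2\Delta_T$$
*and, if $K_\ell<\infty$, for all $t\ge2$,*
$$\mathbb E[p_t\mid\mathcal F_{t-1}]\le\frac{4K_\ell\log(4N(\epsilon))}{3b}\Big(R^*+\frac{200\epsilon}{b}+2\Delta_{t-1}\Big).$$

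Theorem 5 of Cortes et al. (2019) assumes that a smallest cover is supplied, and its label bound uses a disagreement coefficient of the infinite class. Part (ii) constructs the cover, and its label bound depends on the geometry of the class only through $N(\epsilon)$.

## 7. A Matching Lower Bound

The constant in Theorem 4 cannot be lowered for any regular loss.

**Theorem 5.** *Fix a regular loss, $\kappa\in(0,\sqrt{\pi/2})$ and $c\in(0,1)$. It is NP-hard to distinguish between the following two cases:*

*(i) $N(\epsilon)=1$.*

*(ii) Every $\kappa\epsilon$-cover has at least $2^{d^c}$ elements, even if its elements may be arbitrary functions into $[-1,1]$.*

*Consequently, unless P = NP, no algorithm lists a $\kappa\epsilon$-cover in time $\Gamma(N(\epsilon))\cdot\mathrm{poly}$, for any function $\Gamma$.*

The case $\kappa=1$ is the question of Cortes et al. as posed, so its answer is negative unless P = NP. In particular, the factor $2^{O(d)}$ in the general constructions cannot be replaced by a polynomial. Above $\sqrt{\pi/2}$, Theorem 4 removes it.

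## 8. Conclusion

For norm-bounded linear predictors and regular losses, $\sqrt{\pi/2}$ is the threshold for building a cover in time polynomial in the input size and the optimal cover size, assuming P ≠ NP. The threshold is the same for all such losses. At a larger constant radius, the cover is no larger than a smallest $\epsilon$-cover and has a logarithmic disagreement coefficient. We do not settle the endpoint $\kappa=\sqrt{\pi/2}$ or the best exponent in Theorem 4, and our arguments do not apply to the zero-one loss.

## References

N. Alon, T. Lee, A. Shraibman, and S. Vempala. The approximate rank of a matrix and its algorithmic applications. In *STOC*, 2013.

N. Alon, T. Lee, and A. Shraibman. The cover number of a matrix and its algorithmic applications. In *APPROX/RANDOM*, 2014.

K. Ball. Volume ratios and a reverse isoperimetric inequality. *Journal of the London Mathematical Society*, 44, 1991.

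F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In *FOCS*, 2015.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

C. Cortes, G. DeSalvo, C. Gentile, M. Mohri, and N. Zhang. Active learning with disagreement graphs. In *ICML*, 2019.

D. Dadush. A deterministic polynomial space construction for $\epsilon$-nets under any norm. arXiv:1311.6671, 2013.

I. Dumer, M. Pinsker, and V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Transactions on Information Theory*, 50, 2004.

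A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Boletim da Sociedade de Matemática de São Paulo*, 8, 1953.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Y. Guo, P. L. Bartlett, J. Shawe-Taylor, and R. C. Williamson. Covering numbers for support vector machines. In *COLT*, 1999.

S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

A. Pajor and N. Tomczak-Jaegermann. Volume ratio and other $s$-numbers of operators related to local properties of Banach spaces. *Journal of Functional Analysis*, 87, 1989.

R. C. Williamson, A. J. Smola, and B. Schölkopf. Entropy numbers of linear function classes. In *COLT*, 2000.

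## A. Proofs

We use the following three published results.

**Geometric Brascamp–Lieb inequality** (see Ball, 1991). Suppose that unit vectors $y_l\in\mathbb R^m$ and weights $c_l>0$ satisfy $\sum_lc_ly_ly_l^\top=I$. Then, for nonnegative integrable functions $\varphi_l$ on $\mathbb R$,
$$\int_{\mathbb R^m}\prod_l\varphi_l(\langle y_l,\xi\rangle)^{c_l}\,d\xi\le\prod_l\Big(\int_{\mathbb R}\varphi_l\Big)^{c_l}.$$

**Gaussian concentration** (see Boucheron et al., 2013). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by at least $t$ with probability at most $e^{-t^2/(2L^2)}$. The same bound holds for the lower tail.

**Hardness of the $2\to1$ norm** (Briët et al., 2015, Theorem 1.3; in gap form, Bhattiprolu et al., 2018, Theorem 3.1, after rescaling). For every $\zeta>0$, given rational $A$, it is NP-hard to distinguish $\max_{w\in B}\|w\|_A\ge1$ from $\max_{w\in B}\|w\|_A\le\sqrt{2/\pi}+\zeta$.

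### Proof of Theorem 2

By rescaling $A$, we may assume that $\tau=1$.

*Step 1: the density.* Let $\psi(\lambda)=(\lambda-1)/\lambda^2$ for $\lambda>1$, and $\psi(\lambda)=0$ otherwise. Let $\Psi(\lambda)=\int_0^\lambda\psi$. The function $\Psi$ is nonnegative and continuously differentiable, and it tends to infinity with $\lambda$.

The largest eigenvalue of $\Sigma_q$ is at least $\|a_i\|^2/q_i$ for each $i$. Hence $\operatorname{tr}\Psi(\Sigma_q)$ tends to infinity at the boundary of the simplex, and it attains its minimum at a positive $q$. Fix this $q$, and put
$$\Sigma=\Sigma_q,\qquad M=\psi(\Sigma),\qquad V=V(\Sigma,1).$$
Since $V_A(1)\le V$, it suffices to bound $V$.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Sigma$ that exceed $1$. Let $e_1,\dots,e_m$ be corresponding orthonormal eigenvectors, with span $E$. If $m=0$, then $V=0$ and we are done. Otherwise, set
$$k=\operatorname{tr}(M\Sigma)=\sum_{j\le m}(1-1/\lambda_j)>0 .$$

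The derivative of $\operatorname{tr}\Psi(\Sigma_q)$ in $q_i$ is $-a_i^\top Ma_i/q_i^2$. At an interior minimum on the simplex, this derivative is the same for all $i$. Its average under $q$ is $-\operatorname{tr}(M\Sigma)=-k$. Therefore the vectors
$$y_i=\frac{M^{1/2}a_i}{\sqrt k\,q_i}\in E$$
have unit length. Since $\sum_ikq_i\,y_iy_i^\top=M^{1/2}\Sigma M^{1/2}$, we obtain
$$\sum_ikq_i\,y_iy_i^\top+\sum_{j\le m}\lambda_j^{-1}e_je_j^\top=I_E. \tag{6}$$

For $\xi\in E$ and a center $z\in\mathbb R^n$, define
$$W\xi=\frac{M^{1/2}\xi}{\sqrt k},\qquad D_z(\xi)=\sum_i|\langle a_i,W\xi\rangle-z_i|=\sum_iq_i\Big|\langle y_i,\xi\rangle-\frac{z_i}{q_i}\Big|.$$
Scaling a smallest cover gives the following fact. For any $\nu>0$, there are $N_A(r)$ centers such that every $\xi$ with $\|W\xi\|\le\nu$ satisfies $D_z(\xi)\le\nu r$ for one of them.

*Step 2: the volume.* Let $\xi$ have independent coordinates $\xi_j\sim\mathcal N(0,\lambda_j)$ in the basis $(e_j)$. Then $\mathbb E\|W\xi\|^2=\operatorname{tr}(M\Sigma)/k=1$, so $\|W\xi\|\le\sqrt2$ with probability at least $1/2$. The density of $\xi$ is
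$$e^{-V}(2\pi)^{-m/2}\prod_{j\le m}\big(e^{-\xi_j^2/2}\big)^{1/\lambda_j}.$$
Its exponents $1/\lambda_j$ are exactly the weights of the $e_j$ in (6). For $t>0$, apply the Brascamp–Lieb inequality to (6), with the function $e^{-t|\,\cdot\,-z_i/q_i|}$ for $y_i$ and the function $e^{-(\cdot)^2/2}$ for $e_j$. Since $\sum_j1/\lambda_j=m-k$, this gives
$$\mathbb E\,e^{-ktD_z(\xi)}\le e^{-V}(2\pi)^{-m/2}\Big(\frac2t\Big)^k(2\pi)^{(m-k)/2}=e^{-V}\Big(\frac{\sqrt{2/\pi}}{t}\Big)^k .$$
Markov's inequality with $t=1/(\sqrt2r)$ yields
$$\mathbb P\big(D_z(\xi)\le\sqrt2r\big)\le e^{-V}\Big(\frac{2er}{\sqrt\pi}\Big)^k .$$
A union bound over the centers, with $\nu=\sqrt2$, shows that for every $r>0$,
$$V\le\log(2N_A(r))+k\log\frac{2er}{\sqrt\pi}. \tag{7}$$
For $r=1/4$ the last term is negative, which proves (4).

*Step 3: the number of directions.* Now let $\xi$ be a standard Gaussian vector in $E$. Since $M\preceq I$, the function $\|W\xi\|$ is $k^{-1/2}$-Lipschitz. Its mean is at most $\sqrt{\operatorname{tr}M/k}\le1$, because $\psi(\lambda)\le\lambda\psi(\lambda)$.

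By (3) and $M^{1/2}\Sigma M^{1/2}\preceq I$, the function $D_z$ is also $k^{-1/2}$-Lipschitz. Each $\langle y_i,\xi\rangle$ is standard normal, so its mean distance from any constant is at least $\sqrt{2/\pi}$. Hence $\mathbb E D_z(\xi)\ge\sqrt{2/\pi}$.

Let $t=\gamma/\sqrt{2\pi}$ and $r=(1-\gamma)\sqrt{2/\pi}=\sqrt{2/\pi}-2t$. Then $(1+t)r\le\sqrt{2/\pi}-t$. Take the centers for $\nu=1+t$. Every $\xi$ satisfies either $\|W\xi\|>1+t$, or $D_z(\xi)\le\sqrt{2/\pi}-t$ for one of these centers. Gaussian concentration gives
$$1\le(N_A(r)+1)\,e^{-kt^2/2},\qquad\text{so}\qquad k\le\frac{4\pi}{\gamma^2}\log(2N_A(r)).$$
For this $r$, we have $2er/\sqrt\pi\le2\sqrt2\,e/\pi<e$. Thus (7) gives $V\le\log(2N_A(r))+k$. Since $1+4\pi<14$, inequality (5) follows. ∎

### Proof of Lemma 1

We use logarithmic weights and the Cauchy–Binet formula, as in Barthe (1998). For $\omega\in\mathbb R^n$, let $q_i\propto e^{-\omega_i}$, so that
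$$\Sigma_q=\Big(\sum_le^{-\omega_l}\Big)\sum_ie^{\omega_i}a_ia_i^\top .$$
The variational formula for the product of the top eigenvalues gives
$$2V(\Sigma_q,\tau)=\max_{0\le m\le d}\ \max_{U\in\mathbb R^{d\times m},\,U^\top U=I}\ \log\det(U^\top\Sigma_qU/\tau^2),$$
where the term for $m=0$ is zero. By Cauchy–Binet, each determinant is a nonnegative combination of exponentials of linear functions of $\omega$. Its logarithm is therefore convex or identically $-\infty$. Hence $V(\Sigma_q,\tau)$ is convex in $\omega$.

Changing $\omega$ by $\alpha$ in the supremum norm changes each eigenvalue by a factor of at most $e^{2\alpha}$. The objective is thus $d$-Lipschitz in that norm.

Let $V_0$ be the value at the uniform density. It is at most $\mathrm{poly}$. Any $q$ with value at most $V_0$ satisfies $\|a_i\|^2/q_i\le\tau^2e^{2V_0}$ for all $i$. Such a $q$ is represented by the point $\omega_i=\log(1/q_i)$ of a box $[0,\mathrm{poly}]^n$. The ellipsoid method (Grötschel et al., 1988, Chapter 4) minimizes the objective over this box to any fixed additive accuracy in polynomial time. ∎

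### Proof of Lemma 2

Every $v\in F$ satisfies $\|v\|_\Sigma\le\rho\|v\|$. This settles the case $m=0$, so assume $m\ge1$. Write $\delta_j=\gamma\rho/(\sigma_j\sqrt m)$.

To list $\mathcal G$, choose the coordinates one at a time by depth-first search. Any prefix of norm at most $1$ extends to a grid point by appending zeros, so the search has no dead ends.

(a) Let $v$ be the projection of $w$ onto $F$. Obtain $u$ by rounding the first $m$ eigen-coordinates of $w$ toward zero. Then $\|u\|^2+\|v\|^2\le1$, and
$$\|u'\|_\Sigma^2\le\sum_{j\le m}\sigma_j^2\delta_j^2=\gamma^2\rho^2 .$$
Finally, $\|w-u\|_\Sigma^2=\|u'\|_\Sigma^2+\|v\|_\Sigma^2\le(1+\gamma^2)\rho^2$.

(b) Center a box with side lengths $\delta_j$ at each point of $\mathcal G$. These boxes have disjoint interiors. Since $\delta_j\le1/\sqrt m$, they lie in $\frac32(B\cap E)$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, and $\frac32\sqrt{2\pi e}<7$. Comparing volumes gives the bound.

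(c) Each $j\le m$ contributes at least $\log(1+\gamma)\ge\gamma/2$ to $V=V(\Sigma,\tau)$, so $m\le2V/\gamma$. By (b), $\log|\mathcal G|\le V+m\log(7/\gamma)$. ∎

### Proof of Theorem 3

Write $N=N(\epsilon)$. With $a_i=x_i/n$, assumption (1) gives
$$b\|w-w'\|_A\le\mathcal L(h_w,h_{w'})\le\|w-w'\|_A .$$
Hence $N_A(\tau/4)=N_A(\epsilon/b)\le N$. By (4) and Lemma 1,
$$V(\Sigma_q,\tau)\le\log(4N). \tag{8}$$

By (3) and Lemma 2(a), the output has covering radius at most $28\sqrt2\,\tau<160\epsilon/b$. If $m=0$, it has one element. Otherwise, Lemma 2(b) and (8) give
$$|\mathcal G|\le\prod_{j\le m}\frac{\sigma_j}{4\tau}\le4^{-m}\cdot4N\le N .$$
The running time follows from Lemmas 1 and 2.

It remains to bound the disagreement coefficient. By (8), $m\log28\le\log(4N)$, so $m\le\frac13\log(4N)$. Fix any data distribution. The functions $h_w$ with $w\in E$ form a subspace of $L_1$ of dimension at most $m$. Take an Auerbach basis $(\phi_j)$ of this subspace, that is, a basis of unit vectors whose coordinate functionals have norm one.

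If $g\in\mathcal G$ satisfies $\mathcal L(g,g^*)\le r$, then $\|g-g^*\|_{L_1}\le r/b$. Therefore, almost surely,
$$\mathcal L(g(x),g^*(x))\le|g(x)-g^*(x)|\le\frac rb\sum_j|\phi_j(x)| .$$
The right-hand side does not depend on $g$ and has mean at most $mr/b$. Thus $\theta(\mathcal G)\le m/b$. ∎

### Proof of Theorem 4

Write $N=N(\epsilon)$. Choose $\gamma\in(0,1)$ such that
$$\sqrt{\pi/2}\,\frac{(1+\gamma)^3}{1-\gamma}+\gamma<\kappa. \tag{9}$$

*Step 1: there are few slices.* Let $\bar\Sigma$ be $\Sigma_q$ with every eigenvalue below $\tau^2$ raised to $\tau^2$. Then $\Sigma'\preceq\bar\Sigma+(\tau/\zeta)^2Q$, and all eigenvalues of the latter matrix are at least $\tau^2$. We have $\operatorname{tr}Q\le1$, and concavity gives $\log\det(X+Y)\le\log\det X+\operatorname{tr}(X^{-1}Y)$. Together with (8), these facts yield
$$V(\Sigma',\tau)\le\frac12\log\det\Big(\frac{\bar\Sigma}{\tau^2}+\frac Q{\zeta^2}\Big)\le\log(4N)+\frac1{2\zeta^2}.$$
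By Lemma 2(c),
$$\log|\mathcal G_0|\le c_\zeta\Big(\log(4N)+\frac1{2\zeta^2}\Big). \tag{10}$$

*Step 2: predictions vary little on a slice.* Every $v\in F\cap B$ satisfies $\|v\|_{\Sigma'}\le(1+\zeta)\tau\le2\tau$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,
$$\frac1n\sum_i\langle v,x_i\rangle^2\le\|v\|_{\Sigma_q}\|v\|_Q\le\frac{\zeta}{2\tau}\|v\|_{\Sigma'}^2\le2\zeta\tau. \tag{11}$$

For $u\in\mathcal G_0$, define the slice $S_u=\{u+r_u\omega:\omega\in F\cap B\}$, which is contained in $B$. Take two of its points, $u+r_u\omega$ and $u+r_u\omega'$. Apply (2) at each $x_i$, with base point $\langle u,x_i\rangle$. The error term is at most $2\beta(\langle r_u\omega,x_i\rangle^2+\langle r_u\omega',x_i\rangle^2)$. Averaging and using (11) gives
$$\mathcal L(h_{u+r_u\omega},h_{u+r_u\omega'})\le\|\omega-\omega'\|_{A_u}+8\beta\zeta\tau. \tag{12}$$

*Step 3: each slice has a small linear covering number.* We claim that
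$$N_{A_u}\big((1+\gamma)\epsilon\big)\le N. \tag{13}$$
The elements of a smallest cover need not lie in the slice, so we clip their predictions. Put $t=\sqrt\zeta$ and $u_i=\langle u,x_i\rangle$. For a prediction at $x_i$, a tilde will denote clipping to $[u_i-t,u_i+t]$.

Let $z,g\in[-1,1]$ be two such predictions. The interval between $\tilde z$ and $\tilde g$ is either a single point or is contained in the interval between $z$ and $g$. Since $f$ is monotone,
$$\mathcal L(\tilde z,\tilde g)\le\mathcal L(z,g). \tag{14}$$
By (2), (1) and (14),
$$s(u_i)|\tilde z-\tilde g|\le\mathcal L(\tilde z,\tilde g)+2\beta t|\tilde z-\tilde g|\le\Big(1+\frac{2\beta t}b\Big)\mathcal L(z,g).$$
We also have $s(u_i)|z-\tilde z|\le(|z-u_i|-t)_+\le(z-u_i)^2/t$.

Now let $w=u+r_u\omega\in S_u$. Choose an element of a fixed smallest $\epsilon$-cover within distance $\epsilon$ of $h_w$, and let $g_i$ be its prediction at $x_i$. Add the last two bounds, average over $i$, and use (11):
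$$\frac1n\sum_is(u_i)\big|\langle w,x_i\rangle-\tilde g_i\big|\le\Big(1+\frac{2\beta t}b\Big)\epsilon+\frac{2\zeta\tau}t=\Big(1+\frac{(2\beta+8)t}b\Big)\epsilon=(1+\gamma)\epsilon .$$
The left-hand side is the $\ell_1$ distance between the image of $\omega$ under $A_u$ and the center $\big(s(u_i)(\tilde g_i-u_i)/n\big)_i$. There are at most $N$ such centers, which proves (13).

*Step 4: size and time.* We have $(1-\gamma)\sqrt{2/\pi}\,\tau'=(1+\gamma)\epsilon$. By (13), (5), Lemma 1 and Lemma 2(c),
$$\log|\mathcal G^u|\le c_\gamma\Big(\frac{14}{\gamma^2}\log(2N)+\log2\Big).$$
Together with (10), this bounds the output size by $(2N)^C$, where $C$ depends only on $\gamma$, $b$ and $\beta$. The algorithm calls WEIGHTS once at the start and once per slice, and it spends polynomial time per grid point. This gives the time bound.

*Step 5: radius.* Let $w\in B$. Apply Lemma 2(a) to $\Sigma'$ to write $w=u+u'+v$, with $u+v\in S_u$. Then
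$$\mathcal L(h_w,h_{u+v})\le\|u'\|_A\le\|u'\|_{\Sigma'}\le2\zeta\tau .$$
By Lemma 2(a) applied to $\Sigma^u$, together with (3) and (12), some element of $\mathcal G^u$ is within distance $(1+\gamma)^2\tau'+8\beta\zeta\tau$ of $h_{u+v}$. Since $8+32\beta\le(2\beta+8)^2$,
$$(2+8\beta)\zeta\tau=\frac{(8+32\beta)\zeta\epsilon}{b}\le\gamma\epsilon .$$
The covering radius is therefore at most $(1+\gamma)^2\tau'+\gamma\epsilon$, which is less than $\kappa\epsilon$ by (9). ∎

### Proof of Corollary 1

Apply Theorem 4 with $\kappa=1.255$. From the output, greedily select a maximal subset whose pairwise distances exceed $2\epsilon$. A ball of radius $\epsilon$ contains at most one selected element, so at most $N(\epsilon)$ are selected. By maximality and the triangle inequality, they form a $(\kappa+2)\epsilon$-cover. ∎

### Proof of Corollary 2

The class $\mathcal H_\infty$ has Rademacher complexity at most $n^{-1/2}$. The functions $x\mapsto\mathcal L(h_w(x),h_{w'}(x))$ take values in $[0,1]$. They are built from members of $\mathcal H_\infty$ by a fixed number of sums and $1$-Lipschitz scalar maps, because $\max(a,a')=(a+a'+|a-a'|)/2$. By the contraction principle, their Rademacher complexity is $O(n^{-1/2})$.

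Symmetrization and the bounded differences inequality then give the following. With $n=O(\alpha^{-2}\log(2/\delta))$ points, with probability at least $1-\delta$, the empirical and true disagreements differ by at most $\alpha$ for all pairs of hypotheses.

On this event, the empirical covering number at radius $\epsilon+\alpha$ is at most $N(\epsilon)$. Also, every empirical $r$-cover is a true $(r+\alpha)$-cover. Empirical disagreements depend only on the projection of $w$ onto the span of the sample, and the Gram matrix supplies coordinates for that span. We run the algorithms there with parameter $\epsilon+\alpha$.

For (i), apply Theorem 4 with some $\kappa'\in(\sqrt{\pi/2},\kappa)$. Take $\alpha$ to be a constant multiple of $\epsilon$ such that $\kappa'(\epsilon+\alpha)+\alpha\le\kappa\epsilon$.

For (ii), require also that $\alpha\le\epsilon/5$. Theorem 3 then gives true radius at most $160(\epsilon+\alpha)/b+\alpha\le200\epsilon/b$. Its bound on $\theta(\mathcal G)$ holds under the true distribution. Theorem 1, with $R(g^*)\le R^*+200\epsilon/b$, gives the two learning bounds. ∎

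### Proof of Theorem 5

Since $\kappa\sqrt{2/\pi}<1$, we can fix $\zeta\in(0,1)$ and a rational $c_0$ such that
$$(1+\zeta)\big(\sqrt{2/\pi}+\zeta\big)s(0)\le c_0\qquad\text{and}\qquad\kappa c_0\le(1-\zeta)^2s(0). \tag{15}$$

*The reduction.* Let $A$ be an instance of the $2\to1$ gap problem, in dimension $d_0$ and with encoding length $L\ge d_0$. We view $A$ as the matrix with rows $a_i$. Let $k=L^{2j}$, where $j$ is a constant chosen below. Let $A'$ be block diagonal with $k$ blocks equal to $A/\sqrt k$. It acts in dimension $d=kd_0$, and
$$\|(w_1,\dots,w_k)\|_{A'}=\frac1{\sqrt k}\sum_{l\le k}\|w_l\|_A .$$

Let $a'_1,\dots,a'_n$ be the rows of $A'$, and put $t=\zeta b/(2\beta)$. Choose a rational $\nu>0$, of polynomial length, such that all the points $x_i=\nu na'_i$ have norm at most $t$. The covering instance consists of these points and $\epsilon=c_0\nu$.

All predictions of $\mathcal H_\infty$ on these points lie in $[-t,t]$. On that interval, (2) with $u=0$ gives
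$$(1-\zeta)s(0)|z-z'|\le\mathcal L(z,z')\le(1+\zeta)s(0)|z-z'|. \tag{16}$$

*Small norm.* Suppose that $\|w\|_A\le\sqrt{2/\pi}+\zeta$ on the unit ball. By Cauchy–Schwarz, the same bound holds for $A'$. By (15) and (16), every hypothesis is then within distance $\epsilon$ of $h_0$. Hence $N(\epsilon)=1$.

*Large norm.* Suppose instead that the norm is at least $1$. Choose $w^*$ with $\|w^*\|\le1$ and $\|Aw^*\|_1=1$. Choose a sign vector $\varphi$ with $\langle\varphi,Aw^*\rangle=1$. For $\chi\in\{-1,1\}^k$, let
$$w_\chi=k^{-1/2}(\chi_1w^*,\dots,\chi_kw^*)\in B .$$

Fix any function $g$ into $[-1,1]$. We bound the fraction of the $w_\chi$ that lie within distance $\kappa\epsilon$ of $g$. By the argument for (14), we may assume that $g$ takes values in $[-t,t]$. Split the vector $\big(g(x_i)/(\nu n)\big)_i$ into blocks $z_1,\dots,z_k$. If $\mathcal L(h_{w_\chi},g)\le\kappa\epsilon$, then (15) and (16) give
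$$1-\zeta\ \ge\ \frac1k\sum_l\|\chi_lAw^*-kz_l\|_1\ \ge\ \frac1k\sum_l\big|\chi_l-k\langle\varphi,z_l\rangle\big|\ \ge\ 1-\frac1k\sum_l\chi_l\alpha_l ,$$
where $\alpha_l$ is $k\langle\varphi,z_l\rangle$ clipped to $[-1,1]$.

The numbers $\alpha_l$ do not depend on $\chi$. By Hoeffding's inequality, at most a fraction $e^{-k\zeta^2/2}$ of the sign vectors satisfy $\frac1k\sum_l\chi_l\alpha_l\ge\zeta$. Every $\kappa\epsilon$-cover therefore has at least $e^{k\zeta^2/2}$ elements.

We have $d\le k^{1+1/(2j)}$. Choose $j$ such that $c(1+1/(2j))<1$. Then $e^{k\zeta^2/2}\ge2^{d^c}$ for all large $L$, which proves the hardness claim.

*The consequence.* Suppose that an algorithm lists a $\kappa\epsilon$-cover in time $\Gamma(N(\epsilon))\cdot\mathrm{poly}$. Run it on the instance above for $\Gamma(1)\cdot\mathrm{poly}$ steps. In case (i), it halts. The instance has length polynomial in $d$, so in case (ii), for large $L$, it cannot list $2^{d^c}$ elements in that time. This decides the gap problem in polynomial time. ∎

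### Finite precision

The algorithms use a matrix $\Sigma$ only as an upper bound on a quadratic form and through $V(\Sigma,\tau)$. It can therefore be replaced by a rationally diagonalized $\tilde\Sigma$ with $\Sigma\preceq\tilde\Sigma\preceq\Sigma+\alpha\tau^2I$. Such a matrix is computable in time polynomial in the input length and $\log(1/\alpha)$, and the replacement increases $V$ by at most $d\alpha/2$.

The values of $s$, the radii $r_u$ and the grid spacings can likewise be rounded with exponentially small error, rounding the last two downward. The slack in Lemma 2(b), in the radius bound of Theorem 3, and in (9) absorbs these errors, and Lemma 1 can be run with a smaller additive tolerance. Polynomially many bits thus suffice, so Theorems 4 and 5 refer to the same model of computation.
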